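\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Yule's nonsense correlation for correlated Ornstein--Uhlenbeck paths: An elementary proof of the rate of normal approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho(T)$ be the empirical correlation over $[0,T]$ of two Ornstein--Uhlenbeck paths with drift $\theta$ whose noises have correlation $r$. We give a short proof that $\sqrt{T}(\rho(T)-r)$ is asymptotically normal at rate $T^{-1/2}$ in Wasserstein distance. This is the main theorem of Douissi, Ernst and Viens, with a necessary correction: the limiting variance is $(1-r^2)^2/\theta$, not $(1+r^2)/\theta$. In suitable coordinates the leading term is exactly a normal variable times an independent factor close to one, so Taylor's formula and a few variances suffice. The proof uses no central limit theorem, Stein's method, Malliavin calculus or negative moments. A short supplement gives the same rate in Kolmogorov distance, uniformly in $r\in(-1,1)$.
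\end{abstract}

\section{Introduction and Setup}

The purpose of this paper is to derive, by elementary means, the speed at which the empirical correlation of two possibly correlated Ornstein--Uhlenbeck (OU) paths becomes Gaussian as the time horizon grows. We also record what the argument gives for tests of independence based on one pair of paths.

For two continuous, non-constant paths $X_1,X_2$ on $[0,T]$, with time averages $\bar X_i(T):=T^{-1}\int_0^TX_i(t)\,dt$, the empirical correlation is
\begin{equation}\label{rho}
\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},\qquad
Y_{ij}(T):=\int_0^TX_i(t)X_j(t)\,dt-T\bar X_i(T)\bar X_j(T).
\end{equation}
Yule \cite{Yule} noticed that such correlations remain large for independent random walks, and Ernst, Shepp and Wyner \cite{ESW} computed the variance of $\rho(T)$ for independent Wiener paths. Mean reversion removes the effect. For OU paths, a central limit theorem (CLT) is due to Ernst, Rogers and Zhou \cite{ERZ}, and Douissi, Es-Sebaiy and Viens \cite{DEsV} obtained the Kolmogorov rate $T^{-1/2}\ln T$ in the independent case.

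Two papers give rates in the correlated case. Douissi, Ernst and Viens \cite[Theorem 8]{DEV} state the Wasserstein rate $T^{-1/2}$, from which they deduce the Kolmogorov rate $T^{-1/4}$. They estimate cumulants of $Y_{12}(T)$, apply the optimal fourth moment theorem, and then need negative moments of the denominator. Ernst and Huang \cite{EH} treat AR(1) series of length $n$ with Malliavin--Stein bounds and an explicit characteristic polynomial. They obtain the Wasserstein rate $n^{-1/2}$ for independent series. For correlated series they obtain the Kolmogorov rate $(\ln n/n)^{1/2}$ by passing through the fourth Wiener chaos.

We work with the model of \cite{DEV}. Fix $\theta>0$ and $r\in[-1,1]$, and let
\begin{equation}\label{OU}
dX_i(t)=-\theta X_i(t)\,dt+dW_i(t),\qquad X_i(0)=0,\qquad i=1,2,
\end{equation}
where $W_1,W_2$ are jointly Gaussian standard Brownian motions with $\E[W_1(s)W_2(t)]=r(s\wedge t)$. Independence is the hypothesis $H_0:r=0$, and the alternative is $H_a:r\neq0$. Theorem \ref{main} states that, for an absolute constant $C$ and all $T>0$,
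\begin{equation}\label{goal}
d_W\Big(\sqrt{\theta T}\,(\rho(T)-r),\ \N\big(0,(1-r^2)^2\big)\Big)\le\frac{C}{\sqrt{\theta T}}.
\end{equation}
The metric and the rate are those of \cite[Theorem 8]{DEV}, and no parameter values are excluded. The variance differs: that theorem has $1+r^2$ where \eqref{goal} has $(1-r^2)^2$. The two agree under $H_0$, but \emph{the printed statement is false for every $r\ne0$}. For example, $r=1$ gives $X_1=X_2$ and $\rho(T)=1$, with no fluctuations at all. Remark \ref{correction} locates the error.

Our proof rests on two observations. First, write $X_1,X_2$ \emph{symmetrically} in terms of two independent OU paths. The linear part of $\rho(T)-r$ is then a multiple of the inner product of those two paths, after centering, and given one path this is exactly Gaussian. So there is no CLT to prove, only a conditional variance to estimate. Second, since $|\rho(T)|\le1$, the quadratic bound on the Taylor remainder holds everywhere. So small denominators need no analysis.

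Each ingredient has a history. Conditioning on one sample, and the variance $(1-r^2)^2$, are classical for i.i.d.\ normal pairs \cite{Fisher,Ruben}. Combining Taylor's formula with a global bound is the method of Cram\'er \cite[Sections 27.7--27.8]{Cramer}. Eigenvalue expansions of the $Y_{ij}$ appear in \cite{EH} and in Pillai \cite{Pillai}. The symmetric representation and an equivalent form of identity \eqref{F} below are used in \cite[Section 6]{Pillai} to find exact densities; that paper credits the linear reduction to \cite{ERZ}. Optimal rates in the delta method for sums of independent vectors, including Pearson's coefficient, are due to Pinelis and Molzon \cite{PM}, who build on the Stein-method bounds of Chen and Shao \cite{CS}. What we add is that the symmetric coordinates couple $\rho(T)$ directly to a normal variable, so that no such theorem is needed.

Section \ref{prelim} lists the background facts. The whole proof of \eqref{goal} runs from the start of Section \ref{fluct} through Section \ref{wass}. Sections \ref{kol} and \ref{num} are supplements, on the Kolmogorov distance and on the numerator. Section \ref{tests} treats the tests.

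\section{Elements of Gaussian analysis}\label{prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T])$. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{itemize}
\item \textbf{Karhunen--Lo\`eve expansion.} Let $U$ be a continuous, mean-zero Gaussian process on $[0,T]$ with covariance $k$. The integral operator with kernel $k$ is non-negative. Its trace is $\int k(t,t)\,dt$ and its squared Hilbert--Schmidt norm is $\iint k^2$. These equal $\sum_j\lambda_j$ and $\sum_j\lambda_j^2$, where the $\lambda_j$ are its positive eigenvalues. With $e_j$ the corresponding orthonormal eigenfunctions, $U=\sum_j\sqrt{\lambda_j}\,\xi_je_j$ in $L^2([0,T])$ almost surely, where the $\xi_j$ are independent standard normal variables.

\item \textbf{Sums of normal variables.} For such $\xi_j$, the sum $\sum_jc_j\xi_j$ is standard normal if $\sum_jc_j^2=1$. If $\sum_j|c_j|<\infty$, then $\sum_jc_j\xi_j^2$ has mean $\sum_jc_j$ and variance $2\sum_jc_j^2$.

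\item \textbf{Distances.} The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\E h(X)-\E h(Y)|$ over $1$-Lipschitz functions $h$. Hence $d_W(X,Y)\le\E|X-Y|$ when $X$ and $Y$ live on the same space. The Kolmogorov distance is $d_{Kol}(X,Y):=\sup_z|\P(X\le z)-\P(Y\le z)|$. The law $\N(0,0)$ is the point mass at $0$.
\end{itemize}

\section{Fluctuations of $\rho(T)$: coupling and rates of convergence}\label{fluct}

The processes $\sqrt\theta\,X_i(t/\theta)$ solve \eqref{OU} with drift $1$ and the same $r$. Their functionals \eqref{rho} at horizon $\theta T$ are $\theta^2Y_{ij}(T)$ and $\rho(T)$. We may therefore \emph{take $\theta=1$ in all proofs and auxiliary statements}, and replace $T$ by $\theta T$ at the end.

Let $\gamma:=\frac12\arcsin r$, so that $\sin2\gamma=r$ and $\cos2\gamma=\sqrt{1-r^2}$. Take two independent OU processes $X,X'$ with drift $1$, started at $0$. Only the law of $(X_1,X_2)$ matters, and \eqref{OU} is linear, so we may set
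\[
X_1=X\cos\gamma+X'\sin\gamma,\qquad X_2=X\sin\gamma+X'\cos\gamma.
\]
Let $\Pi$ be the orthogonal projection of $L^2([0,T])$ that subtracts the time average. Then $Y_{ij}(T)=\langle\Pi X_i,\Pi X_j\rangle$. Put $U:=\Pi X$, $V:=\Pi X'$, and
\[
M:=\frac{\|U\|^2+\|V\|^2}{T},\qquad G:=\frac{2\langle U,V\rangle}{T},\qquad D:=\frac{\|U\|^2-\|V\|^2}{T}.
\]
Expanding the inner products gives
\begin{equation}\label{Y}
\begin{gathered}
\tfrac2TY_{12}(T)=rM+G,\\
\tfrac2TY_{11}(T)=M+rG+\sqrt{1-r^2}\,D,\qquad
\tfrac2TY_{22}(T)=M+rG-\sqrt{1-r^2}\,D.
\end{gathered}
\end{equation}
OU paths are almost surely non-constant, so $Y_{11}(T)$ and $Y_{22}(T)$ are positive, and
\begin{equation}\label{F}
\rho(T)=F_r(M,G,D),\qquad F_r(m,g,d):=\frac{rm+g}{\sqrt{(m+rg)^2-(1-r^2)d^2}}.
\end{equation}
We will expand $F_r$ at the point $(1,0,0)$. The squared distance to that point is
\[
\Delta:=(M-1)^2+G^2+D^2.
\]

\subsection{The cross term $G$ and the size of $\Delta$}

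The processes $U$ and $V$ are independent and have the same law. Thus
\[
U=\sum_j\sqrt{\lambda_j}\,\xi_je_j,\qquad V=\sum_j\sqrt{\lambda_j}\,\eta_je_j,
\]
where all the $\xi_j,\eta_j$ are independent standard normal variables. We never compute the eigenvalues; the following bounds are enough.

\begin{lemma}\label{eigen}
For every $T>0$,
\[
0<\lambda_j\le1,\qquad \frac T2-2\le\sum_j\lambda_j\le\frac T2,\qquad \frac T4-3\le\sum_j\lambda_j^2\le\frac T4.
\]
\end{lemma}

\begin{proof}
The covariance operator $K$ of $X$ has kernel $k(s,t)=\frac12e^{-|t-s|}(1-e^{-2(s\wedge t)})$. This kernel is symmetric and non-negative, and $\int_0^Tk(s,t)\,dt\le1$. The inequality $2f(s)f(t)\le f(s)^2+f(t)^2$ therefore gives $\langle Kf,f\rangle\le\|f\|^2$, so $0\le K\le I$. Next,
\begin{align*}
\tr K&=\frac12\int_0^T(1-e^{-2s})\,ds\in\Big[\frac T2-\frac14,\frac T2\Big],\\
\|K\|_{HS}^2&=\frac14\int_0^T(1-e^{-2s})^2(1-e^{-2(T-s)})\,ds\in\Big[\frac T4-\frac38,\frac T4\Big],
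\end{align*}
because the last integrand lies between $1-2e^{-2s}-e^{-2(T-s)}$ and $1$.

The covariance operator of $U$ is $\Pi K\Pi$, whence $\lambda_j\le1$. In an orthonormal basis whose first element is constant, the matrix of $\Pi K\Pi$ is that of $K$ with the first row and column set to zero. This row and this column each have Euclidean norm at most $1$. So the trace drops by an amount in $[0,1]$, and the squared Hilbert--Schmidt norm drops by an amount in $[0,2]$.
\end{proof}

Now define
\[
S:=\Big(\frac4T\sum_j\lambda_j^2\xi_j^2\Big)^{1/2},\qquad
\nu_j:=\frac{2\lambda_j\xi_j}{S\sqrt T},\qquad Z:=\sum_j\nu_j\eta_j.
\]
Note that $S>0$ almost surely, since $U\ne0$.

\begin{proposition}\label{moments}
The variable $Z$ is standard normal and independent of $\xi:=(\xi_j)$. For every $T>0$,
\[
\sqrt T\,G=SZ,\qquad \E(S-1)^2\le\E(S^2-1)^2\le\frac{20}T,\qquad \E\Delta\le\frac7T.
\]
\end{proposition}

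\begin{proof}
Given $\xi$, the $\nu_j$ are constants with $\sum_j\nu_j^2=1$, so the conditional law of $Z$ is $\N(0,1)$. The identity $\sqrt T\,G=SZ$ restates $\langle U,V\rangle=\sum_j\lambda_j\xi_j\eta_j$. By Lemma \ref{eigen},
\[
\Var M=\E G^2=\E D^2=\frac4{T^2}\sum_j\lambda_j^2\le\frac1T,\qquad
\Var(S^2)=\frac{32}{T^2}\sum_j\lambda_j^4\le\frac8T.
\]
The same lemma gives $0\le1-\E M\le\min(1,4/T)$ and $0\le1-\E S^2\le\min(1,12/T)$. The squares of these two biases are thus at most $4/T$ and $12/T$. Add them to the variances, and use $|S-1|\le|S^2-1|$.
\end{proof}

\subsection{Gaussian fluctuations of $\rho(T)$ in Wasserstein distance}\label{wass}

\begin{lemma}\label{taylor}
Almost surely, $\ |\rho(T)-r-(1-r^2)G|\le C\Delta$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed ball of radius $1/4$ around $(1,0,0)$. On $[-1,1]\times\mathcal B$ we have $m+rg\ge1/2$ and $|d|\le1/4$, so the radicand in \eqref{F} is at least $3/16$. Hence $F_r(m,g,d)$ is smooth in all four variables near this compact set, and its second derivatives there are bounded by an absolute constant. On $\mathcal B$,
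\[
F_r(m,0,0)=r,\qquad F_r(1,g,0)=\frac{r+g}{1+rg},\qquad F_r\text{ is even in }d.
\]
So at $(1,0,0)$ the function $F_r$ has value $r$ and gradient $(0,1-r^2,0)$. If $\Delta\le1/16$, the claim is Taylor's formula. If $\Delta>1/16$, then $|\rho(T)|\le1$ shows that the left side is at most $2+\sqrt\Delta\le36\Delta$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $\theta>0$, $T>0$ and $r\in[-1,1]$,
\[
d_W\Big(\sqrt{\theta T}\,(\rho(T)-r),\ \N\big(0,(1-r^2)^2\big)\Big)\le\frac{C}{\sqrt{\theta T}}.
\]
In particular, $\sqrt T(\rho(T)-r)$ converges in law to $\N\big(0,(1-r^2)^2/\theta\big)$ as $T\to\infty$. For $|r|<1$,
\[
d_W\Big(\frac{\sqrt{\theta T}}{1-r^2}(\rho(T)-r),\ \N(0,1)\Big)\le\frac{C(\theta,r)}{\sqrt T},\qquad C(\theta,r):=\frac{C}{(1-r^2)\sqrt\theta}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{taylor} and Proposition \ref{moments},
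\[
\E\big|\sqrt T(\rho(T)-r)-(1-r^2)Z\big|\le\E|(S-1)Z|+C\sqrt T\,\E\Delta\le\frac{\sqrt{20}+7C}{\sqrt T}.
\]
This proves the first bound. Dividing by $1-r^2$ gives the second.
\end{proof}

\begin{remark}\label{correction}
Theorem 8 of \cite{DEV} asserts that
\[
d_W\Big(\sqrt{\theta T/(1+r^2)}\,(\rho(T)-r),\ \N(0,1)\Big)=O(T^{-1/2}).
\]
By Theorem \ref{main}, this distance tends to the distance between the centered normal laws with variances $(1-r^2)^2/(1+r^2)$ and $1$. That limit is positive unless $r=0$. The error enters in the first display of \cite[Section 3.3]{DEV}. There, in the numerator of
\[
\rho(T)-r=\frac{Y_{12}(T)-r\sqrt{Y_{11}(T)Y_{22}(T)}}{\sqrt{Y_{11}(T)Y_{22}(T)}},
\]
the square root is replaced by $T/(2\theta)$. Its fluctuations, however, have the same order $\sqrt T$ as those of $Y_{12}(T)$, and cannot be dropped when $r\neq0$.
\end{remark}

\subsection{The same rate in Kolmogorov distance}\label{kol}

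The coupling also gives a Berry--Esseen bound without a logarithm. In the spirit of \cite{CS}, we bound the remainder in terms of $Z$ and of a variable independent of $Z$.

\begin{theorem}\label{BE}
There is an absolute constant $C$ such that, for all $\theta>0$, $T>0$ and $|r|<1$,
\[
d_{Kol}\Big(\frac{\sqrt{\theta T}}{1-r^2}(\rho(T)-r),\ \N(0,1)\Big)\le\frac{C}{\sqrt{\theta T}}.
\]
\end{theorem}

\begin{proof}
Let $R:=\sqrt T(\rho(T)-r)/(1-r^2)$ and $\Omega_0:=\{\Delta\le1/16\}$. Markov's inequality gives $\P(\Omega_0^c)\le\min(1,112/T)\le C/\sqrt T$.

On $\mathcal B$ we have $F_{\pm1}\equiv\pm1$. The second derivatives of $F_r$ in $(m,g,d)$ therefore vanish at $r=\pm1$. They are Lipschitz in $r$, uniformly on $\mathcal B$, so they are bounded by $C(1-|r|)\le C(1-r^2)$. Taylor's formula now gives
\begin{equation}\label{local}
|R-Z|\le|S-1|\,|Z|+C\sqrt T\,\Delta\qquad\text{on }\Omega_0.
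\end{equation}

Put $a:=\sqrt{2/T}\,\|U\|$ and $b:=\sqrt{2/T}\,\|V\|$. Then $a^2=M+D$ and $b^2=M-D$, so
\begin{equation}\label{ab}
\Delta=G^2+\tfrac12(a^2-1)^2+\tfrac12(b^2-1)^2.
\end{equation}
On $\Omega_0$ we have $a^2,b^2\le3/2$. Since $\lambda_j\le1$, we also have $S^2\le2a^2\le3$ there. As $TG^2=S^2Z^2$, it follows that
\begin{equation}\label{Dbound}
T\Delta\le3\big[Z^2+T(a-1)^2+T(b-1)^2\big]\qquad\text{on }\Omega_0.
\end{equation}

The variables $S$ and $a$ are functions of $\xi$, hence independent of $Z$. To handle $b$, set
\[
V':=\sum_j\sqrt{\lambda_j}\,(\eta_j-\nu_jZ)e_j,\qquad b':=\sqrt{2/T}\,\|V'\|.
\]
Given $\xi$, the variables $\eta_j-\nu_jZ$ are jointly Gaussian with $Z$ and uncorrelated with it. Thus $Z$ is independent of $(\xi,V')$, and therefore of
\[
H:=T\big[(S-1)^2+(a-1)^2+(b'-1)^2\big].
\]
Moreover $\|V-V'\|\le|Z|$, so $T(b-b')^2\le2Z^2$. By \eqref{ab}, $(a-1)^2+(b-1)^2\le2\Delta$ everywhere. Proposition \ref{moments} then gives $\E H\le C$, while \eqref{local} and \eqref{Dbound} give
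\[
|R-Z|\le\varepsilon(Z^2+H)\quad\text{on }\Omega_0,\qquad\text{with }\varepsilon:=C/\sqrt T.
\]

If exactly one of the events $\{R\le z\}$ and $\{Z\le z\}$ occurs, then $|Z-z|\le|R-Z|$. Split according to the integer part $n$ of $|Z|$, and condition on $H$. With $\varphi$ the standard normal density,
\begin{align*}
|\P(R\le z)-\P(Z\le z)|
&\le\P(\Omega_0^c)+\sum_{n\ge0}\P\Big(|Z|\ge n,\ |Z-z|\le\varepsilon\big((n+1)^2+H\big)\Big)\\
&\le\P(\Omega_0^c)+2\varepsilon\sum_{n\ge0}\varphi(n)\big((n+1)^2+\E H\big)\le\frac C{\sqrt T}.\qedhere
\end{align*}
\end{proof}

\subsection{Gaussian fluctuations of the numerator}\label{num}

We did not need the CLT for $Y_{12}(T)$ in \cite[Theorem 1]{DEV}. That statement is correct as printed, and we recover it here with an explicit constant. For this purpose only, we use Stein's inequality \cite[Section 3.5]{NP}: for square-integrable $Q$,
\begin{equation}\label{stein}
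d_W(Q,\N(0,1))\le\sup\big\{|\E[f'(Q)-Qf(Q)]|:\ f\in C^1(\mathbb R),\ \|f'\|_\infty\le\sqrt{2/\pi}\big\}.
\end{equation}
The argument is that of Nourdin and Peccati \cite[Chapter 5]{NP}, written in coordinates.

\begin{theorem}\label{numerator}
Let $\sigma_{r,\theta}:=\sqrt{(1+r^2)/(4\theta^3)}$. For all $\theta>0$, $T>0$ and $r\in[-1,1]$,
\[
d_W\bigg(\frac1{\sigma_{r,\theta}}\Big(\frac{Y_{12}(T)}{\sqrt T}-\frac{r\sqrt T}{2\theta}\Big),\ \N(0,1)\bigg)\le\frac8{\sqrt{\theta T}}.
\]
\end{theorem}

\begin{proof}
By \eqref{Y}, the variable in question is $\sqrt{T/(1+r^2)}\,\big(r(M-1)+G\big)$. Its mean has absolute value at most $\sqrt T\,|\E M-1|\le4/\sqrt T$. In terms of the independent standard normal variables $\zeta_{j,\pm}:=(\xi_j\pm\eta_j)/\sqrt2$, its centered part is
\[
Q=\sum_{j,\pm}\mu_{j,\pm}(\zeta_{j,\pm}^2-1),\qquad\mu_{j,\pm}:=\frac{(r\pm1)\lambda_j}{\sqrt{T(1+r^2)}}.
\]
For $f$ as in \eqref{stein}, Gaussian integration by parts in each $\zeta_{j,\pm}$ gives
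\[
\E[Qf(Q)]=\E[\Gamma f'(Q)],\qquad\Gamma:=2\sum_{j,\pm}\mu_{j,\pm}^2\zeta_{j,\pm}^2.
\]
Summing term by term is allowed because both series converge in $L^2(\P)$ and $f'$ is bounded. Now $\Gamma$ is a convex combination of two copies of $S^2$, with weights $(1\pm r)^2/(2+2r^2)$. Hence $\E|\Gamma-1|\le\sqrt{20/T}$ by Proposition \ref{moments}. Apply \eqref{stein}, and note that $4+\sqrt{40/\pi}<8$.
\end{proof}

\section{Some consequences for testing independence}\label{tests}

Fix $\alpha\in(0,1)$, and let $q$ be the upper $\alpha/2$ quantile of $\N(0,1)$. The two tests of \cite[Section 4]{DEV} reject $H_0$ when $\sqrt{\theta T}\,|\hat r|>q$, where $\hat r$ is either $\rho(T)$ or $2\theta Y_{12}(T)/T$. Both have asymptotic level $\alpha$, by Theorems \ref{main} and \ref{numerator} with $r=0$. By Theorem \ref{BE}, the level of the first is within $C/\sqrt{\theta T}$ of $\alpha$.

Their Type-II errors are bounded in \cite[Propositions 10 and 13]{DEV} at the rates $T^{-1/4}$ and $T^{-1/2}\ln T$. These conclusions survive the change of variance, and can be improved.

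\begin{corollary}
If $|r|\sqrt{\theta T}\ge2q$, the Type-II error of either test is at most $C/(r^2\theta T)$.
\end{corollary}

\begin{proof}
In both cases $|\hat r-r|\le C\sqrt\Delta$. For the second statistic this follows from \eqref{Y}. For $\rho(T)$, use Lemma \ref{taylor} when $\Delta\le1$, and $|\rho(T)-r|\le2$ otherwise. If the test does not reject, then $|\hat r|\le|r|/2$, so $|\hat r-r|\ge|r|/2$. Markov's inequality and $\E\Delta\le7/T$ finish the proof.
\end{proof}

The confidence interval for $r$ does change. For $|r|<1$, Theorem \ref{main} and Slutsky's lemma show that the interval with endpoints
\[
\rho(T)\pm q\,\frac{1-\rho(T)^2}{\sqrt{\theta T}}
\]
has asymptotic coverage $1-\alpha$. The interval of \cite[Section 4]{DEV} has $\sqrt{1+\rho(T)^2}$ in place of $1-\rho(T)^2$, and is asymptotically conservative under $H_a$.

\end{document}
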